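# An Elementary Convergence Proof for Sum-of-Squares Certificates of Concavity and Monotonicity in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave games have Nash equilibria, and strictly monotone games have exactly one. For polynomial games, Leon, Sakos, Sim and Varvitsiotis test these properties with a convergent hierarchy of sum-of-squares programs. Their convergence proof invokes Putinar's Positivstellensatz. We prove their theorem under the same hypotheses, without assuming any Positivstellensatz. The proof rests on one lemma: a proper Archimedean quadratic module stays proper when a polynomial is set equal to the infimum of its certified upper bounds. The lemma follows by expanding one square. Applying it to the objective, and then to each coordinate, produces a point at which the limit of the hierarchy is attained. The same argument proves Putinar's theorem itself.

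## 1 Introduction

When players choose from continuous action sets, the existence and uniqueness of equilibria depend on the curvature of their payoffs. Rosen [16] showed that over compact convex action sets, *concave* games have a Nash equilibrium and *strictly monotone* games have a unique one. To apply these results to a given game, one must check a matrix inequality at every joint action.

Leon, Sakos, Sim and Varvitsiotis [11] proved that this check is NP-hard for polynomial games, and proposed a hierarchy of sum-of-squares (SOS) relaxations for it. Their main theorem [11, Theorem 3.2] states that the values of the hierarchy decrease to the largest eigenvalue of the symmetrized Jacobian over the action space. In particular, each strictly monotone game is certified at some finite level.

The substance of that theorem is convergence, which [11] obtains from Putinar's Positivstellensatz [15]. The known proofs of the latter use the spectral theorem, extreme points of state spaces, Pólya's theorem, or the structure of maximal quadratic modules (see Appendix A). This leads to the following question:

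> *Can convergence of the hierarchy be proved directly from the rules for combining SOS certificates?*

**Our Techniques and Contributions.** Let $c$ be the infimum of the upper bounds on a polynomial $p$ that have an SOS certificate, and put $r=c-p$. We show that adding the equation $r=0$ to the constraints cannot create a certificate of infeasibility. Such a certificate would certify $rq\ge 1$ for some polynomial $q$. For a large constant $N$, the identity

$$N^2r=r(N-q)^2+2Nrq-rq^2$$

would then certify an upper bound on $p$ smaller than $c$. We may therefore fix the value of the objective, and then the value of each coordinate in turn. The values given to the coordinates form a maximizer.

The closest earlier argument, and the simplest we know, is Marshall's proof [12, Theorem 5.4.4] of Jacobi's representation theorem [7], presented for polynomials by Laurent [10]. It has four steps:

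1. Extend a quadratic module to a maximal proper one, $M$, by Zorn's lemma.
2. Prove that $M\cup-M$ is the whole ring.
3. Prove that every polynomial is congruent to a real number modulo $M\cap-M$. This yields a point, and hence a certificate with an SOS denominator.
4. Remove the denominator by an iterative descent.

Our identity is a form of the one in step 4, and we read off the point as in step 3. Our observation is that, *at the infimum*, the identity works for an arbitrary multiplier $q$, which need not be a sum of squares. It then fixes the coordinates by itself. Steps 1 and 2, the congruence argument in step 3, and the iteration all become unnecessary.

In summary:

- We prove the main theorem of [11] under its original hypotheses (cf. Theorem 3.1). The entire convergence argument is in Appendices B.1–B.4 and cites nothing from real algebraic geometry. For the running time we use the standard guarantee for semidefinite programming, as [11] does, and we make its meaning explicit.
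- The argument applies to every Archimedean quadratic module of polynomials, so it also proves Putinar's theorem (cf. Proposition 3.4).
- We deduce in a few lines the genericity and density results of [11] (cf. Corollary 4.1) and the versions for concave games (cf. Section 5).

## 2 Preliminaries

### 2.1 Polynomial Games

A polynomial game $\mathscr G$ has $n$ players. Player $i$ picks $x_i\in\mathcal X_i\subseteq\mathbb R^{m_i}$ and receives $u_i(x)$, a polynomial in $x=(x_1,\dots,x_n)\in\mathbb R^m$. The joint action space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is nonempty, compact and convex. It is described by polynomials $g_j$ and $h_j$ as

$$\mathcal X=\{x\in\mathbb R^m \mid g_1(x),\dots,g_{m_g}(x)\ge0,\ \ h_1(x)=\dots=h_{m_h}(x)=0\}.$$

### 2.2 Sum-of-Squares Optimization

Let $z=(z_1,\dots,z_k)$ be variables.

**Definition 2.1.** A set $M\subseteq\mathbb R[z]$ is a *quadratic module* if it contains $1$ and is closed under addition and under multiplication by squares. It is *proper* if $-1\notin M$. It is *Archimedean* if $N-\|z\|^2\in M$ for some $N\in\mathbb N$.

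A quadratic module contains all squares and is closed under nonnegative scaling. Hence a proper one contains no negative constant. We write $p\le_M q$ for $q-p\in M$. Such inequalities can be chained, added, and multiplied by squares. We also set

$$K(M)=\{a\in\mathbb R^k\mid p(a)\ge0\text{ for all }p\in M\}.$$

Let $Q(\mathcal X)\subseteq\mathbb R[x]$ be the quadratic module of all sums $\sigma_0+\sum_jg_j\sigma_j+\sum_jh_jp_j$, with the $\sigma_j$ sums of squares and the $p_j$ arbitrary. Let $\mathcal B=\{y\in\mathbb R^m\mid \|y\|=1\}$, and put $g_0=1$ and $h_0=1-\|y\|^2$. The quadratic module $Q(\mathcal X\times\mathcal B)\subseteq\mathbb R[x,y]$ likewise consists of the sums

$$\sum_{j=0}^{m_g}g_j\sigma_j+\sum_{j=0}^{m_h}h_jp_j,\qquad \sigma_j,p_j\in\mathbb R[x,y],\quad \sigma_j\text{ a sum of squares}.\tag{1}$$

Following [11, Section 2.2], the truncation $Q_\ell(\mathcal X\times\mathcal B)$ requires all $\sigma_j$ and $p_j$ to have degree at most $2\ell$. Our proofs are unaffected if the bound is $\ell$, or if it is imposed on the summands of (1).

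A *semidefinite program* (SDP) minimizes a linear function of scalar variables and positive semidefinite matrix variables, subject to linear equations. Solving an SDP in polynomial time has its usual meaning, given by the ellipsoid method.

**Fact 2.2** ([6]). *Given an SDP with rational data and positive integers $R$ and $1/\varepsilon$, one can do one of the following in time polynomial in the length of the data and in $\log(R/\varepsilon)$:*

- *correctly report that no feasible point has norm at most $R$; or*
- *return a point that satisfies the equations to within $\varepsilon$, whose matrices have eigenvalues at least $-\varepsilon$, and whose objective value is at most $\varepsilon$ above that of every feasible point of norm at most $R$.*

This fact plays no part in the proof of convergence.

### 2.3 Concave & Monotone Games

Let $\mathbf J(x)$ be the Jacobian of $v=(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)$, and put

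$$\mathbf{SJ}(x)=\tfrac12\big(\mathbf J(x)+\mathbf J(x)^{\mathsf T}\big),\qquad \mathbf H_{u_i}(x)=\nabla^2_{x_i}u_i(x).$$

We work with the second-order criteria of [11]. The game is *monotone* if $\mathbf{SJ}\preceq0$ on $\mathcal X$, and *strictly monotone* if $\mathbf{SJ}\prec0$ on $\mathcal X$. It is *concave*, or *strictly concave*, if the corresponding condition holds for every $\mathbf H_{u_i}$. The condition $\mathbf{SJ}\preceq0$ implies that $-v$ is a monotone operator on $\mathcal X$. The converse holds when $\mathcal X$ has an interior point.

## 3 Certifying Monotonicity in Polynomial Games

Put $f(x,y)=y^{\mathsf T}\mathbf{SJ}(x)y$. The largest eigenvalue of a symmetric matrix is the maximum of its quadratic form on the unit sphere, so

$$\Lambda(\mathscr G):=\max_{x\in\mathcal X}\lambda_{\max}\big(\mathbf{SJ}(x)\big)=\max_{\mathcal X\times\mathcal B}f.\tag{2}$$

The game is monotone exactly when $\Lambda(\mathscr G)\le0$. Since the maximum is attained, it is strictly monotone exactly when $\Lambda(\mathscr G)<0$. The following is Theorem 3.2 of [11]; we prove it in Appendix B.4.

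**Theorem 3.1.** *Suppose that $\mathscr G$ is a polynomial game and that $Q(\mathcal X)$ is Archimedean. For $\ell\ge0$, define*

$$\mathrm{SOS}_\ell(\mathscr G)=\inf\{\lambda\in\mathbb R\mid\lambda-y^{\mathsf T}\mathbf{SJ}(x)y\in Q_\ell(\mathcal X\times\mathcal B)\},\tag{3}$$

*with $\inf\emptyset=+\infty$. Then:*

1. *$\mathrm{SOS}_\ell(\mathscr G)\ge\Lambda(\mathscr G)$ at every level $\ell$.*
2. *$\mathrm{SOS}_{\ell+1}(\mathscr G)\le\mathrm{SOS}_\ell(\mathscr G)$ at every level $\ell$.*
3. *$\mathrm{SOS}_\ell(\mathscr G)\to\Lambda(\mathscr G)$ as $\ell\to\infty$.*
4. *$\mathscr G$ is strictly monotone exactly when $\mathrm{SOS}_\ell(\mathscr G)<0$ for some $\ell$.*
5. *For each fixed $\ell$, program (3) is an SDP of polynomial size, solvable in polynomial time in the sense of Fact 2.2.*

The source leaves the meaning of "polynomial time" in Statement 5 implicit. The dependence on $\log R$ in Fact 2.2 cannot be removed, because the value of (3) can have exponentially many digits (see Appendix C).

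### 3.1 Recovering a Maximizer from the Quadratic Module

The first ingredient is the standard fact that an Archimedean module bounds every polynomial (see [12, Section 5.2]). We include its proof in Appendix B.1.

**Lemma 3.2.** *Let $M$ be an Archimedean quadratic module. For every $p\in\mathbb R[z]$ there is a real $N>0$ with $p\le_MN$.*

The second ingredient is the key step. It is proved in Appendix B.2.

**Lemma 3.3.** *Let $M$ be a proper Archimedean quadratic module, and let $p\in\mathbb R[z]$. Then $c=\inf\{\lambda\in\mathbb R\mid p\le_M\lambda\}$ is finite, and*

$$M+(c-p)\,\mathbb R[z]$$

*is again a proper Archimedean quadratic module.*

It matters that $c$ is an extreme value. For instance, the module of the constraint $z_1^2=1$ certifies $-1\le z_1\le1$, but it becomes improper if we impose $z_1=0$.

Applying Lemma 3.3 a total of $k+1$ times gives the next result, proved in Appendix B.3.

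**Proposition 3.4.** *Let $M$ be a proper Archimedean quadratic module, and let $f\in\mathbb R[z]$. Then $K(M)$ is nonempty, $f$ attains a maximum on it, and*

$$\inf\{\lambda\in\mathbb R\mid f\le_M\lambda\}=\max_{K(M)}f.$$

Statements 1–4 follow by taking $M=Q(\mathcal X\times\mathcal B)$.

Proposition 3.4 also gives Putinar's theorem, which says that an Archimedean quadratic module $M$ contains every $p$ that is positive on $K(M)$. If $M$ is proper, the proposition gives $-p\le_M\lambda$ for some $\lambda<0$, so $p\in M$. If $M$ is not proper, it contains every $p$, because $4p=(p+1)^2-(p-1)^2$.

## 4 SOS-Monotone Games

Following [11], call $\mathscr G$ *SOS-monotone* if $-y^{\mathsf T}\mathbf{SJ}(x)y\in Q_\ell(\mathcal X\times\mathcal B)$ for some $\ell$. Fix $\mathcal X$ and $d\ge2$, and identify each game whose payoffs have degree at most $d$ with its vector of coefficients. The next result recovers Theorems 3.3 and 4.2 of [11] and the density assertion of its Theorem 4.3. Its proof is in Appendix B.5.

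**Corollary 4.1.** *The games that are monotone but not strictly monotone form a Lebesgue null set. If $Q(\mathcal X)$ is Archimedean, then almost every monotone game is SOS-monotone, and every monotone game is a limit of SOS-monotone games.*

## 5 Modifications for Concave Games

The proof of Theorem 3.1 uses only that $\mathbf{SJ}$ is a symmetric polynomial matrix. It therefore applies to each $\mathbf H_{u_i}$, with $\mathcal B$ the unit sphere of $\mathbb R^{m_i}$. Denote the resulting values by $\mathrm{SOS}_{i,\ell}(\mathscr G)$. Since there are finitely many players, $\max_i\mathrm{SOS}_{i,\ell}(\mathscr G)$ is nonincreasing in $\ell$ and converges to

$$\max_i\,\max_{x\in\mathcal X}\lambda_{\max}\big(\mathbf H_{u_i}(x)\big).$$

It is thus negative at some level exactly when $\mathscr G$ is strictly concave. Each level consists of $n$ SDPs. The proof of Corollary 4.1 also carries over, with the displayed quantity in place of $\Lambda$.

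## 6 Discussion

Convergence of the hierarchy of [11] follows from the closure rules of a quadratic module and the existence of infima in $\mathbb R$. The proof needs no separation theorem, polynomial approximation or maximal extension, and it does not use convexity of $\mathcal X$. Like the original theorem, it is qualitative: it does not bound the level at which a strictly monotone game is certified. Such bounds are the subject of the quantitative work cited in Appendix A.

## A Additional Related Work

**Proofs of the Archimedean Positivstellensatz.** Putinar [15] separates a polynomial from the module by a linear functional, which he represents by a measure using the spectral theorem. Burgdorf, Scheiderer and Schweighofer [3] instead take an extreme separating functional and show that it is multiplicative. Schweighofer [18] and Averkov [1] give constructive proofs through Pólya's theorem. Schmüdgen and Schötz [17] reduce the versions for quadratic modules and for semirings to each other.

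Our proof belongs to the algebraic line of Jacobi [7] and Marshall [12]. Two of its devices are older still: assigning real values by cuts, and cancelling a multiplier in an Archimedean inequality. For preorderings they go back at least to Krivine [8]; see also Coquand's constructive treatment [4]. Lemma 3.3 is itself a consequence of the Positivstellensatz. What we have not seen before is its direct proof and its use to derive that theorem in finitely many steps.

**SOS Hierarchies.** Program (3) is an instance of the hierarchy of Lasserre [9] and Parrilo [14]. Sharp worst-case degree bounds for Archimedean modules were recently obtained in [2, 19]. The bit complexity of a fixed level is studied in [13, 5]. SOS methods are applied to imperfect-recall games, including SOS-monotone ones, in [20].

## B Proofs Omitted from the Main Text

### B.1 Proof of Lemma 3.2

Call $p$ *bounded* if $p^2\le_MA$ for some real $A\ge0$. Constants are bounded. So are the variables, since $z_i^2\le_M\|z\|^2$ and $M$ is Archimedean. If $p^2\le_MA$ and $q^2\le_MB$, then

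$$(p+q)^2\le_M(p+q)^2+(p-q)^2\le_M2A+2B,\qquad (pq)^2\le_MAq^2\le_MAB.$$

Hence every polynomial is bounded. Finally, $p^2\le_MA$ gives

$$p\le_Mp+(p-\tfrac12)^2=p^2+\tfrac14\le_MA+\tfrac14.\qquad\square$$

### B.2 Proof of Lemma 3.3

Lemma 3.2 gives $A>0$ with $-A\le_Mp\le_MA$. If $p\le_M\lambda$, then $\lambda+A\in M$, so $\lambda\ge-A$ because $M$ is proper. Thus $c$ is finite. Put $r=c-p$. By the definition of $c$,

$$r+\delta\in M\quad\text{and}\quad r-\delta\notin M\qquad\text{for every real }\delta>0.\tag{A1}$$

The set $M+r\,\mathbb R[z]$ is a quadratic module containing $M$, so it is Archimedean. Suppose that it contains $-1$. Then $rq\ge_M1$ for some $q\in\mathbb R[z]$. By Lemma 3.2, choose first $N>0$ and then $C>0$ such that

$$rq^2\le_MN,\qquad (N-q)^2\le_MC.$$

Let $\delta=N/(2C)$. Multiplying $r\ge_M-\delta$ by the square $(N-q)^2$ gives

$$r(N-q)^2\ge_M-\delta(N-q)^2\ge_M-N/2.$$

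Therefore

$$N^2r=r(N-q)^2+2Nrq-rq^2\ \ge_M\ -\frac N2+2N-N=\frac N2.$$

So $r-\frac1{2N}\in M$, which contradicts (A1). $\square$

### B.3 Proof of Proposition 3.4

Let $c=\inf\{\lambda\mid f\le_M\lambda\}$. Elements of $M$ are nonnegative on $K(M)$, so $f\le c$ on $K(M)$. It remains to find $a\in K(M)$ with $f(a)\ge c$.

Apply Lemma 3.3 to $f,z_1,\dots,z_k$ in this order, starting from $M$ and each time using the module just obtained. This yields a point $a\in\mathbb R^k$ and a proper quadratic module $M'\supseteq M$ that contains every polynomial multiple of

$$c-f,\quad a_1-z_1,\quad\dots,\quad a_k-z_k.$$

Let $p\in M'$. Expanding $p$ around $a$ writes $p(a)-p$ as a sum of multiples of the $a_i-z_i$. Hence the constant $p(a)=p+(p(a)-p)$ lies in $M'$. Since $M'$ is proper, $p(a)\ge0$.

Letting $p$ range over $M$ shows that $a\in K(M)$. Taking $p=f-c$ shows that $f(a)\ge c$. $\square$

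### B.4 Proof of Theorem 3.1

Let $z=(x,y)$ and $M=Q(\mathcal X\times\mathcal B)$. Every sum (1) is nonnegative on $\mathcal X\times\mathcal B$, and $M$ contains all $g_j$ and $\pm h_j$. Hence $K(M)=\mathcal X\times\mathcal B$. This set is nonempty, so $M$ is proper. If $N-\|x\|^2\in Q(\mathcal X)$, then

$$N+1-\|z\|^2=(N-\|x\|^2)+h_0\in M,$$

so $M$ is Archimedean.

*Statements 1–4.* The sets $Q_\ell(\mathcal X\times\mathcal B)$ increase with $\ell$, which proves Statement 2. Their union is $M$, so Proposition 3.4 and (2) give

$$\inf_\ell\,\mathrm{SOS}_\ell(\mathscr G)=\inf\{\lambda\mid f\le_M\lambda\}=\Lambda(\mathscr G).$$

This proves Statement 1. A nonincreasing sequence converges to its infimum, which proves Statement 3. An infimum is negative exactly when one of the terms is negative, which proves Statement 4.

*Statement 5.* We use the Gram matrix formulation [9, 14]. Let $b$ be the vector of monomials in $z$ of degree at most $\ell$. The sums of squares of degree at most $2\ell$ are exactly the polynomials $b^{\mathsf T}Gb$ with $G\succeq0$, since such matrices are exactly the sums of matrices $ww^{\mathsf T}$. Thus (3) minimizes $\lambda$ subject to

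$$\lambda-f=\sum_{j=0}^{m_g}g_j\,b^{\mathsf T}G_jb+\sum_{j=0}^{m_h}h_jp_j,\qquad G_j\succeq0,\quad\deg p_j\le2\ell.$$

Comparing coefficients gives linear equations in $\lambda$, the entries of the $G_j$ and the coefficients of the $p_j$. This is an SDP.

Put $D=\binom{2m+2\ell}{2\ell}$. Each $G_j$ has order at most $D$, and each $p_j$ has $D$ coefficients. There are at most $TD$ nontrivial equations, where $T$ is the total number of terms in $f$, the $g_j$ and the $h_j$. For fixed $\ell$ and rational input, the SDP can therefore be written down in polynomial time, and Fact 2.2 applies. $\square$

### B.5 Proof of Corollary 4.1

By (2), $\Lambda$ is a finite-valued maximum of linear functions of the coefficients. It is therefore convex and continuous. As in the density proof of [11], let $\mathscr G_t$ have payoffs $u_i-\frac t2\|x_i\|^2$. Its symmetrized Jacobian is $\mathbf{SJ}-tI$, so

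$$\Lambda(\mathscr G_t)=\Lambda(\mathscr G)-t\qquad(t\in\mathbb R).$$

The closed set $\{\Lambda=0\}$ thus meets each of the parallel lines $\{\mathscr G_t\mid t\in\mathbb R\}$ in one point. By Fubini's theorem it is null, which is the first assertion.

Now let $Q(\mathcal X)$ be Archimedean. If $\Lambda(\mathscr G)<0$, Statement 4 gives $\ell$ and $\lambda<0$ with $\lambda-f\in Q_\ell(\mathcal X\times\mathcal B)$. Adding $-\lambda$ to $\sigma_0$ shows that $\mathscr G$ is SOS-monotone, and the second assertion follows. Finally, if $\mathscr G$ is monotone, then $\mathscr G_t$ is SOS-monotone for every $t>0$, and $\mathscr G_t\to\mathscr G$ as $t\to0$. $\square$

## C Additional Details on Running Time

It is known that SOS certificates of fixed degree can require exponentially many bits [13, 5]. We use the familiar device of repeated squaring to show that the same is true of the value of (3), under the hypotheses of Theorem 3.1.

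Take $n\ge2$ players with scalar actions, subject to the equations $h_1=x_1-2=0$ and $h_{i+1}=x_{i+1}-x_i^2=0$ for $1\le i<n$. Then $\mathcal X$ is the single point $a$ with $a_i=2^{2^{i-1}}$, and

$$x_{i+1}-a_{i+1}=h_{i+1}+(x_i-a_i)^2+2a_i(x_i-a_i).$$

Induction on this identity has two consequences. First, each $x_i-a_i$ lies in the ideal generated by $h_1,\dots,h_n$. So does $\|a\|^2-\|x\|^2$, and hence $Q(\mathcal X)$ is Archimedean. Second, each $x_i-a_i$ is a sum of squares of degree at most two plus a real linear combination of $h_1,\dots,h_n$.

Choose the payoffs

$$u_i=-\tfrac12x_nx_i^2\quad(i<n),\qquad u_n=\tfrac12x_n\sum_{i<n}x_i^2-\tfrac16x_n^3.$$

The off-diagonal part of $\mathbf J$ is skew-symmetric, and $\mathbf{SJ}(x)=-x_nI$. Hence $\Lambda(\mathscr G)=-a_n$, and

$$-a_n-f=(x_n-a_n)-x_nh_0\in Q_1(\mathcal X\times\mathcal B).$$

It follows that $\mathrm{SOS}_\ell(\mathscr G)=-2^{2^{n-1}}$ for all $\ell\ge1$. The game has a description of length polynomial in $n$, but any rational number within distance one of this value has a numerator of at least $2^{n-1}$ bits. So no algorithm can output the value in binary, even to within one, in time polynomial in the description of the game alone.
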